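# A Short Proof of the Inner Bound for Distributed Hypothesis Testing with Collaborative Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends a common rate-limited message to two detectors, and the first detector sends a further rate-limited message to the second. For finite alphabets and two hypotheses, with both detectors maximizing their error exponents under the same full-support hypothesis, Escamilla, Zaidi and Wigger found an achievable exponents region. We give a short, self-contained proof of their theorem. The terminals choose their codewords by a race of exponential clocks. Averaged over the clocks, codewords and sources are then exactly i.i.d. under *both* hypotheses, and the rate constraints matter only under the null hypothesis. The proof needs no covering lemma, Markov lemma, counting of types or entropy identity. It yields deterministic codes whose null-hypothesis error probabilities vanish, also when the rate constraints hold with equality.

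## I. Introduction

Three terminals observe the components $X^n$, $Y_1^n$ and $Y_2^n$ of a memoryless source whose law is one of two known pmfs. An encoder describes $X^n$ at rate $R_1$ to two detectors. Detector 1, which holds $Y_1^n$, may then speak at rate $R_2$ to Detector 2, which holds $Y_2^n$. Each detector must rarely reject the null hypothesis when it is true, and must accept it with exponentially small probability when it is false.

The main coding theorem for this system is [1, Theorem 1]. The achievability parts of Proposition 1 and Theorems 2 and 3 of [1] are derived there as special cases. This paper gives a simpler proof of that coding theorem.

### A. Related Works

The single-detector problem goes back to Ahlswede and Csiszár [2]. Han [3] improved their exponent, and also solved the problem for a one-bit message. Wu and Watanabe [4] recently showed that Han's exponent is optimal for testing against dependence, relying on [3] for achievability. Escamilla, Zaidi and Wigger [1] extended Han's bound to collaborating detectors; see also [5]. Salehkalaibar, Wigger and Wang [6] obtained exponents of the same form for a two-hop network.

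The schemes in [1] and [6] search random codebooks for jointly typical codewords. Closer in spirit to ours is the point-to-point scheme of Sreekumar, Cohen and Gündüz [7]. It uses a likelihood encoder and the soft-covering lemma to approximate a memoryless law in total variation.

Our two lemmas are known, and we prove both in full. Lemma 1 is a finite-alphabet version of the Poisson functional representation of Li and El Gamal [8], with the index bound of Li and Anantharam [9, Lemma 3]. Those papers already use it in place of typicality arguments in source and channel coding; see also the survey [10]. Lemma 2 is the finite case of Csiszár's form of Sanov's bound [11]. The general idea of simulating samples and then testing them appears, in a different model, in [12].

### B. Focus and Main Contributions

The argument of [1] treats the two hypotheses by different methods. Under the null hypothesis it refers to [3]. Written out, this part needs a covering step for each of the two codebooks, and a Markov-lemma step after each to keep the codewords typical with the remaining sources. Under the alternative, it counts the accepted tuples of each joint type. The resulting sum of entropies and mutual informations must then be rearranged into a divergence.

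We replace all of this by one reduction. Suppose the auxiliary sequences $U^n$ and $V^n$ were generated by memoryless channels and delivered for free. The stated exponents would then be those of Han's one-bit test, in which each terminal checks that what it sees is typical. An exponential race generates these sequences with exactly the right law, and names each by its position in a shared list. If a position is too large to send, the terminal orders a rejection.

Under the null hypothesis this overflow is rare. Under the alternative it may be frequent, but there a rejection is the correct decision. Hence no approximation error has to be compared with an exponentially small probability, and no mutual information enters the computation of the exponents.

The contribution is this reduction and the resulting proof, which uses one integral, the inequalities of Markov, Chebyshev and Jensen, and compactness. The converse results of [1] are not revisited.

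### C. Outline and Notation

Section II defines the problem, Section III states the theorem, and Section IV proves it.

All alphabets, including the auxiliary ones, are finite. Logarithms are natural; another base rescales rates and exponents alike. We write $Q^n$ for the $n$-fold product of a pmf or channel $Q$, and $\operatorname{tp}(z^n)$ for the empirical pmf of $z^n$. The notation $P\ll Q$ means that $P$ vanishes wherever $Q$ does.

## II. System Model

The triples $(X_t,Y_{1,t},Y_{2,t})$, $t=1,\dots,n$, are i.i.d. Their law is $P_{XY_1Y_2}$ under the null hypothesis $\mathcal H=1$ and $\bar P_{XY_1Y_2}$ under the alternative $\mathcal H=2$. In [1], $\bar P_{XY_1Y_2}$ is assumed to have full support. We use only the weaker condition
$$
P_{XY_1Y_2}\ll \bar P_{XY_1Y_2}. \tag{1}
$$

A code consists of four deterministic maps, which produce two messages and two decisions in $\{1,2\}$:
$$
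\begin{aligned}
M_1&=\phi_{1,n}(X^n), & \hat{\mathcal H}_1&=\psi_{1,n}(M_1,Y_1^n),\\
M_2&=\phi_{2,n}(M_1,Y_1^n), & \hat{\mathcal H}_2&=\psi_{2,n}(M_1,M_2,Y_2^n).
\end{aligned}
$$
For $k=1,2$, let $\|\phi_{k,n}\|$ be the size of the alphabet of $M_k$, and put
$$
\alpha_{k,n}=\Pr\{\hat{\mathcal H}_k=2\mid \mathcal H=1\},\qquad
\beta_{k,n}=\Pr\{\hat{\mathcal H}_k=1\mid \mathcal H=2\}.
$$

**Definition 1.** Let $R_1,R_2\ge0$ and $\epsilon_1,\epsilon_2\in(0,1)$. A pair $(\theta_1,\theta_2)$ is *achievable* if some sequence of codes satisfies, for $k=1,2$,
$$
\limsup_{n\to\infty}\alpha_{k,n}\le\epsilon_k,\qquad
\liminf_{n\to\infty}-\tfrac1n\log\beta_{k,n}\ge\theta_k,\qquad
\limsup_{n\to\infty}\tfrac1n\log\|\phi_{k,n}\|\le R_k .
$$
The *exponents region* $\mathcal E(R_1,R_2,\epsilon_1,\epsilon_2)$ is the closure of the set of achievable pairs.

## III. Cooperative Detection

Fix channels $P_{U|X}$ and $P_{V|UY_1}$, and attach them to both source laws:
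$$
P=P_{XY_1Y_2}\,P_{U|X}\,P_{V|UY_1},\qquad
\bar P=\bar P_{XY_1Y_2}\,P_{U|X}\,P_{V|UY_1}. \tag{2}
$$
These factorizations express the Markov conditions of [1]. Subscripts denote marginals and conditionals. A conditional pmf given an event of probability zero is fixed arbitrarily. Mutual informations are computed under $P$.

Let $\mathcal L_1$ be the set of pmfs $\tau$ of $(U,X,Y_1)$ with
$$
\tau_{UX}=P_{UX},\qquad \tau_{UY_1}=P_{UY_1}.
$$
Let $\mathcal L_2$ be the set of pmfs $\tau$ of $(U,V,X,Y_1,Y_2)$ with
$$
\tau_{UX}=P_{UX},\qquad \tau_{UVY_1}=P_{UVY_1},\qquad \tau_{UVY_2}=P_{UVY_2}.
$$
With $Q_1=\bar P_{UXY_1}$ and $Q_2=\bar P$, define
$$
E_k=\min_{\tau\in\mathcal L_k}D(\tau\|Q_k),\qquad k=1,2.
$$

**Theorem 1** ([1, Theorem 1]). *Assume (1), and let the two channels satisfy*
$$
I(U;X)\le R_1,\qquad I(V;Y_1|U)\le R_2. \tag{3}
$$
*Then, for all $\epsilon_1,\epsilon_2\in(0,1)$, the region $\mathcal E(R_1,R_2,\epsilon_1,\epsilon_2)$ contains every nonnegative pair with $\theta_1\le E_1$ and $\theta_2\le E_2$.*

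*Proof:* See Section IV. ∎

**Remark 1.** The proof achieves the corner point $(E_1,E_2)$ itself, with $\alpha_{k,n}=O(n^{-1/3})$. Equality in (3), including the case of zero rates, needs no separate argument.

**Remark 2.** The count in [1] bounds $\beta_{2,n}$ for every codebook. Here the code is chosen by averaging and may depend on both source laws, as Definition 1 allows.

## IV. Proofs

### A. Two Lemmas

Let $\mathcal B$ be a finite set, and let $(T_b)_{b\in\mathcal B}$ be independent exponential random variables of mean one, called *clocks*. For a pmf $q$ on $\mathcal B$, the *$q$-list* arranges the elements of $\mathcal B$ in increasing order of $T_b/q(b)$. We set $T_b/0=\infty$ and break ties by a fixed order.

**Lemma 1** (Exponential race; cf. [8], [9]). *Let $w$ and $q$ be pmfs on $\mathcal B$. Let $B$ be the first element of the $w$-list, and let $J$ be the position of $B$ in the $q$-list. Then $B\sim w$. Moreover, if $w(b)q(b)>0$ and $N\ge1$ is an integer, then*
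$$
\Pr\{J>N\mid B=b\}\le\frac{w(b)}{N\,q(b)}. \tag{4}
$$

*Proof:* Let $w(b)>0$. Given $T_b=t$, the event $B=b$ means, up to a null set, that $T_c>t\,w(c)/w(b)$ for all $c\ne b$. Therefore
$$
\Pr\{B=b,\ T_b\in dt\}=e^{-t}\prod_{c\ne b}e^{-t\,w(c)/w(b)}\,dt=e^{-t/w(b)}\,dt .
$$
It follows that $\Pr\{B=b\}=w(b)$ and $\mathbb E[T_b\mid B=b]=w(b)$.

Given $B=b$ and $T_b=t$, every other clock $T_c$ is an exponential variable conditioned to exceed a constant, so its density is at most $1$. It precedes $b$ in the $q$-list only if $T_c\le t\,q(c)/q(b)$, which has probability at most $t\,q(c)/q(b)$. Summing over $c$ and averaging over $t$ gives $\mathbb E[J-1\mid B=b]\le w(b)/q(b)$. Markov's inequality yields (4). ∎

**Lemma 2** (cf. [11]). *Let $Z^n\sim Q^n$, let $A$ be a set of sequences with $Q^n(A)>0$, and put $\tau=\mathbb E[\operatorname{tp}(Z^n)\mid Z^n\in A]$. Then $\tau\ll Q$ and*
$$
Q^n(A)\le e^{-nD(\tau\|Q)}.
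$$

*Proof:* Given $Z^n\in A$, almost surely $Q(Z_t)>0$ and $\tau(Z_t)>0$ for all $t$. In particular $\tau\ll Q$. The conditional mean of $\sum_t\log\frac{\tau(Z_t)}{Q(Z_t)}$ is $nD(\tau\|Q)$. By Jensen's inequality,
$$
1\ge\tau^n(A)\ge Q^n(A)\;\mathbb E\Big[\prod_{t=1}^n\frac{\tau(Z_t)}{Q(Z_t)}\;\Big|\;Z^n\in A\Big]\ge Q^n(A)\,e^{nD(\tau\|Q)}. \qquad ∎
$$

### B. Proof of Theorem 1

*1) Preliminaries:* Call a tuple of sequences *typical* if its empirical pmf differs from the corresponding marginal of $P$ by at most $n^{-1/3}$ in every entry. Define
$$
\begin{aligned}
A_1&=\{(u^n,x^n,y_1^n):\ (u^n,x^n)\text{ and }(u^n,y_1^n)\text{ are typical}\},\\
A_2&=\{(u^n,v^n,x^n,y_1^n,y_2^n):\ (u^n,x^n),\ (u^n,v^n,y_1^n)\text{ and }(u^n,v^n,y_2^n)\text{ are typical}\}.
\end{aligned}
$$
Message $M_k$ takes values in $\{0,1,\dots,N_k\}$, where
$$
N_k=\big\lceil \exp(nR_k+2n^{2/3})\big\rceil .
$$
The rate conditions of Definition 1 thus hold.

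*2) Codebook Generation:* Draw one family of clocks on $\mathcal U^n$ and another on $\mathcal V^n$, independently of each other and of the sources. All terminals know them. Define:

- $U^n$, the first element of the $P_{U|X}^n(\cdot|X^n)$-list, and $J_1$, its position in the $P_U^n$-list;
- $V^n$, the first element of the $P^n_{V|UY_1}(\cdot|U^n,Y_1^n)$-list, and $J_2$, its position in the $P^n_{V|U}(\cdot|U^n)$-list.

These variables are defined for every outcome, whether or not the detectors learn them. Knowing the clocks, one can recover $U^n$ from $J_1$, and then $V^n$ from $J_2$.

*3) Encoder:* It sends $M_1=J_1$ if $J_1\le N_1$ and $(U^n,X^n)$ is typical. Otherwise it sends $0$.

*4) Detector 1:* If $M_1=0$, it declares $2$ and sends $0$. Otherwise it recovers $U^n$, and declares $1$ exactly when $(U^n,Y_1^n)$ is typical. It then computes $V^n$ and $J_2$. It sends $M_2=J_2$ if $J_2\le N_2$ and $(U^n,V^n,Y_1^n)$ is typical, and sends $0$ otherwise.

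*5) Detector 2:* If either message is $0$, it declares $2$. Otherwise it recovers $U^n$ and $V^n$, and declares $1$ exactly when $(U^n,V^n,Y_2^n)$ is typical.

*6) Analysis:* By construction,
$$
\begin{aligned}
\hat{\mathcal H}_1=1&\iff (U^n,X^n,Y_1^n)\in A_1\ \text{ and }\ J_1\le N_1,\\
\hat{\mathcal H}_2=1&\iff (U^n,V^n,X^n,Y_1^n,Y_2^n)\in A_2,\ \ J_1\le N_1\ \text{ and }\ J_2\le N_2 .
\end{aligned}\tag{5}
$$
Each value of the clocks gives a deterministic code, so $\alpha_{k,n}$ and $\beta_{k,n}$ are functions of the clocks. We first bound their means.

Apply Lemma 1 to the first family of clocks, conditionally on the sources. Then apply it to the second family, conditionally on the sources and the first family. This shows that, with the clocks averaged out,
$$
(U^n,V^n,X^n,Y_1^n,Y_2^n)\sim
\begin{cases}P^n&\text{under }\mathcal H=1,\\ \bar P^n&\text{under }\mathcal H=2.\end{cases}\tag{6}
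$$

*Errors under the alternative.* Put $b_{k,n}=Q_k^n(A_k)$. Dropping the conditions on $J_1$ and $J_2$ from (5) and using (6) gives
$$
\mathbb E[\beta_{k,n}]\le b_{k,n}. \tag{7}
$$

*Errors under the null hypothesis.* By (6) and Chebyshev's inequality, each of the four typicality tests fails with probability $O(n^{-1/3})$. To bound the overflows, set
$$
S_1=\sum_{t=1}^n\log\frac{P_{U|X}(U_t|X_t)}{P_U(U_t)},\qquad
S_2=\sum_{t=1}^n\log\frac{P_{V|UY_1}(V_t|U_t,Y_{1,t})}{P_{V|U}(V_t|U_t)} .
$$
By (6), each $S_k$ is a sum of almost surely bounded i.i.d. terms, and by (3) its mean is at most $nR_k$.

Condition on $(X^n,U^n)$ if $k=1$, and on $(U^n,Y_1^n,V^n)$ if $k=2$. By (4), the conditional probability of $J_k>N_k$ is at most $e^{S_k}/N_k$. Hence, again by Chebyshev's inequality,
$$
\Pr\{J_k>N_k\}\le\Pr\{S_k>nR_k+n^{2/3}\}+e^{-n^{2/3}}=O(n^{-1/3}).
$$
With (5), this gives
$$
\mathbb E[\alpha_{1,n}+\alpha_{2,n}]=O(n^{-1/3}). \tag{8}
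$$

*Fixing the clocks.* For large $n$, the sets $A_k$ have positive probability under the null hypothesis. Since (1) implies $P\ll\bar P$, also $b_{k,n}>0$. By (7) and (8), the nonnegative random variable
$$
\alpha_{1,n}+\alpha_{2,n}+\frac{\beta_{1,n}}{n\,b_{1,n}}+\frac{\beta_{2,n}}{n\,b_{2,n}}
$$
has mean $O(n^{-1/3})$. Fix a value of the clocks at which it does not exceed its mean. For all large $n$, the resulting deterministic code satisfies
$$
\alpha_{k,n}=O(n^{-1/3}),\qquad \beta_{k,n}\le n\,b_{k,n},\qquad k=1,2. \tag{9}
$$

*The exponents.* Fix $k$. Lemma 2 gives $b_{k,n}\le e^{-nD(\tau_n\|Q_k)}$, where $\tau_n\ll Q_k$ is an average of empirical pmfs of elements of $A_k$. Each marginal of $\tau_n$ that is constrained in $\mathcal L_k$ is therefore within $n^{-1/3}$, entrywise, of the corresponding marginal of $P$. So every limit point of $(\tau_n)$ lies in $\mathcal L_k$.

The set $\{\tau:\tau\ll Q_k\}$ is compact, and $D(\cdot\|Q_k)$ is continuous on it. Together with (9), this yields
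$$
\liminf_{n\to\infty}-\frac1n\log\beta_{k,n}\ \ge\ \liminf_{n\to\infty}D(\tau_n\|Q_k)\ \ge\ E_k .
$$
Thus $(E_1,E_2)$ is achievable for all $\epsilon_1,\epsilon_2\in(0,1)$, and so is every smaller pair. ∎
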